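# ON EXACT TRANSCRIPTIONS OF COMPACT POLYNOMIAL PROBLEMS: SECOND-ORDER CONDITIONS WITH THREE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Conditions of optimality are usually applied to a problem after it has been transcribed into a standard form [1,2], and what they reveal depends on the transcription chosen. The form used in this paper is the following.

**(1) Nonlinear Programming Problem:** Let $h$ be a real function and $r,g$ vector functions, all twice continuously differentiable on $E^N$. Minimize $h$ on $Y=\{y\mid r(y)=0,\ g(y)\le0\}$.

An *optimal solution* will always mean a global minimizer. The constraints are *regular* if they satisfy the Mangasarian–Fromovitz condition at every $y\in Y$. That is, $r'(y)$ is onto, and some $d$ with $r'(y)d=0$ has $\langle\nabla g^i(y),d\rangle<0$ for all active $i$.

**(2) Definition.** A *multiplier* at $y\in Y$ is a pair $\lambda=(\psi,u)$, with $u\ge0$ and $\langle u,g(y)\rangle=0$, such that $L_\lambda=h+\langle\psi,r\rangle+\langle u,g\rangle$ has zero gradient at $y$. We write $H_\lambda(d)=\langle d,\nabla^2L_\lambda(y)d\rangle$. A direction $d$ is *critical* if $r'(y)d=0$, $\langle\nabla h(y),d\rangle\le0$, and $\langle\nabla g^i(y),d\rangle\le0$ for all active $i$.

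**(3) Definition.** The *second-order condition* holds at $y$ if for each critical $d$ there is a multiplier $\lambda$ with $H_\lambda(d)\ge0$. It holds *with $k$ multipliers* if $\lambda$ can always be drawn from one list of at most $k$ multipliers.

Messerli and Polak [1] make two observations about conditions of this type. First, the multiplier may have to change with the direction [1, (33)]. Second, in a remark closing their Section III, they consider whether a transcription with many critical directions could make the conditions more informative. They test one transcription, in which the equality constraints are replaced by the sum of their squares, and find that it gains nothing.

Two questions follow. How much can a transcription gain? And how many multipliers are needed to realize the gain? To exclude transcriptions which simply solve the problem, we require the new constraints to be chosen before the cost is known.

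For polynomial problems with compact feasible sets, both questions have sharp answers. Given the feasible set and a bound on the degree of the cost, there is a regular system of quadratic constraints, with compact solution set, for which the second-order condition is necessary and sufficient for *global* optimality. Three multipliers always suffice, whatever the dimension, the degree and the singularities of the original problem. Two do not suffice for quartic costs on a ball in $E^3$, even when arbitrarily many variables and arbitrary regular $C^2$ constraints are allowed.

Section II reviews earlier work. The two main results, theorems (7) and (10), are stated in Section III and proved in Section IV.

## II. A SHORT REVIEW OF SOME RELATED RESULTS

An early form of the following theorem is [1, (37), (38)], where the opposite sign convention is used.

**(4) Theorem [3]:** If the constraints of problem (1) are regular, then every local minimizer satisfies the second-order condition.

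The next example is of a kind familiar from [3,4].

**(5) Example:** Minimize $t$ subject to $y_2y_3\le t$, $y_3y_1\le t$ and $y_1y_2\le t$. Among any three real numbers, two have a nonnegative product. Hence the origin is optimal, and the second-order condition holds there with three multipliers.

The critical directions form a subspace. If two multipliers were enough, then one would be, by Yuan's lemma [5]. But each $H_\lambda$ is a nonzero form with zero diagonal, and so is not semidefinite.

Theorem (7) will show that the mechanism of this example is all that is ever needed.

The best known transcription which makes second-order conditions sufficient is the factorization of Burer and Monteiro for semidefinite programs [6,7]. A recent reformulation of exponential cone constraints is studied in [8]. Levin, Kileel and Boumal [9] give a general theory for parametrizations of a set by a manifold. They determine when a given parametrization carries second-order points to stationary points, and show that the usual tensor factorizations fail to do so. On a manifold, the Hessian does not depend on a choice of multiplier. Our results concern the additional power which such a choice provides.

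A parallel question has been studied in convex optimization. Polynomial problems become linear problems on convex sets of moments [10], and Helton and Nie [11] conjectured that every convex semialgebraic set is a projection of the feasible set of a semidefinite program. Scheiderer [12] disproved this, with sets of moments among his counterexamples. Theorem (7) provides a universal representation of a different kind. The proof of theorem (10) borrows Scheiderer's idea of placing, at a generic point, a nonnegative polynomial which is not a sum of squares.

## III. EXACT TRANSCRIPTIONS

**(6) Definition:** A *transcription* of a nonempty compact convex set $K\subset E^n$ consists of regular constraints $r,g$ on some $E^N$ and a $C^2$ map $\varphi:E^N\to E^n$ with $\varphi(Y)=K$. The problem of minimizing $f$ on $K$ is transcribed into problem (1) with $h=f\circ\varphi$. The transcription

(i) is *quadratic* if $r$ and $g$ are polynomials of degree at most two and $\varphi$ is linear;

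(ii) is *exact* if, for every linear $f$, each $y\in Y$ which satisfies the second-order condition is an optimal solution;

(iii) *uses $k$ multipliers* if, for every linear $f$, the second-order condition holds with $k$ multipliers at each optimal solution.

**(7) Theorem:** Every nonempty compact convex semialgebraic set $K\subset E^n$ has an exact quadratic transcription, with $Y$ compact, which uses three multipliers. More precisely, the following hold for every $C^2$ function $f$ on $E^n$ and every $y\in Y$.

(i) If $y$ satisfies the second-order condition for $f\circ\varphi$, then $\langle\nabla f(\varphi(y)),x-\varphi(y)\rangle\ge0$ for all $x\in K$.

(ii) If $f$ is convex and $\varphi(y)$ minimizes $f$ on $K$, then there are multipliers $\lambda_1,\lambda_2,\lambda_3$ at $y$ and linear forms $a_1,a_2,a_3$ such that, on the linear span of the critical directions,

$$H_{\lambda_1}\ge a_2a_3,\qquad H_{\lambda_2}\ge a_3a_1,\qquad H_{\lambda_3}\ge a_1a_2.\tag{8}$$

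As in example (5), the inequalities (8) imply the second-order condition. Once the $\lambda_i$ and $a_i$ are given, (8) is verified by testing three matrices for semidefiniteness.

We now turn to nonconvex problems. Let $\mathcal P_m$ be the space of polynomials of degree at most $m$ on $E^n$, and let $\delta_x\in\mathcal P_m^*$ be evaluation at $x$. For a compact set $\Omega\subset E^n$, put
$$K_m(\Omega)=\operatorname{co}\{\delta_x\mid x\in\Omega\}.$$
The linear costs on $K_m(\Omega)$ are the polynomials $f\in\mathcal P_m$. The minimum of such a cost is the minimum of $f$ on $\Omega$.

**(9) Corollary:** Let $\Omega$ be nonempty, compact and semialgebraic, and let $m$ be given. There are regular quadratic constraints with compact solution set $Y$, and a linear map $\varphi$, such that every $f\in\mathcal P_m$ has $\min_Y\langle f,\varphi\rangle=\min_\Omega f$. For the cost $h=\langle f,\varphi\rangle$ and any $y\in Y$, the following are equivalent:

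(i) $y$ is a local minimizer;

(ii) $y$ satisfies the second-order condition;

(iii) $y$ satisfies it with three multipliers;

(iv) $h(y)=\min_\Omega f$.

**Proof:** By Carathéodory's theorem, $K_m(\Omega)$ is compact and semialgebraic. Theorem (7) gives (ii) ⇒ (iv) ⇒ (iii), and theorem (4) gives (i) ⇒ (ii). The implications (iii) ⇒ (ii) and (iv) ⇒ (i) are immediate.

When these statements hold, $\varphi(y)$ is an average of evaluations at minimizers of $f$. If the minimizer is unique and $m\ge1$, it can be read off from $\varphi(y)$. No constraint qualification is imposed on $\Omega$.

The number three cannot be lowered.

**(10) Theorem:** Let $\Omega\subset E^n$ be compact with nonempty interior. Suppose that $n\ge2$ and $m\ge6$, or that $n\ge3$ and $m\ge4$. Then no exact transcription of $K_m(\Omega)$ uses two multipliers.

Here the transcription need not be quadratic or semialgebraic, and $Y$ need not be compact. In particular, these sets have no exact transcription whose active gradients are everywhere independent, since the multiplier would then be unique. The dependence of the multiplier on the direction is therefore indispensable.

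**Remark:** Theorem (7) is an existence theorem. The transcription may be very large, and we make no claim that a point satisfying the second-order condition can be found efficiently.

## IV. DERIVATION OF THE TWO MAIN THEOREMS

We shall use the following known results.

**(11)** A closed semialgebraic set is a finite union of sets $\{g_1\ge0,\dots,g_l\ge0\}$ with polynomial $g_i$ [13, Theorem 2.7.2].

**(12)** (Positivstellensatz of Krivine and Stengle.) If a polynomial $B$ is positive on $\{g_1\ge0,\dots,g_l\ge0\}$, then $B\sigma_0=1+\sigma_1$. Here $\sigma_0$ and $\sigma_1$ are sums of squares of polynomials, each square being multiplied by a possibly empty product of the $g_i$ [13, Corollary 4.4.3].

**(13)** For every variety $Z$ over the reals there is a smooth variety with a proper morphism to $Z$ which is an isomorphism over the nonsingular part of $Z$ [14].

**(14)** If $J$ is an indefinite quadratic form and the quadratic form $G$ is nonnegative wherever $J=0$, then $G+\mu J$ is positive semidefinite for some real $\mu$ [15].

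### Proof of Theorem (7)

The case of a single point is trivial. Otherwise we work in the affine hull of $K$, and so may assume that $0$ is interior to $K$. Vectors in $E^{1+n}$ are written $\mu=(\mu^0,\bar\mu)$. Put
$$\hat K=\{(s,sx)\mid s\ge0,\ x\in K\},\qquad e=(1,0).$$

It is enough to construct polynomial $r,g,\varphi$. Indeed, we may then introduce new variables one at a time, each defined by an equality constraint as a quadratic function of earlier ones, until all constraints are quadratic and $\varphi$ is linear. The new equalities describe a graph over the old variables. Regularity is preserved, critical directions correspond, and each old multiplier extends uniquely to a new one. The Hessians of the two Lagrangians agree on vectors tangent to the graph, because their gradients vanish.

We shall require three lemmas. The first uses a correction of the kind found in Fletcher's smooth exact penalty function [16].

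**(15) Lemma:** There is a polynomial map $A:E^D\to\hat K\setminus\{0\}$, for some $D\ge1$, such that every ray of $\hat K$ meets $A([-1,1]^D)$.

**Proof:** By (11), $K$ is a finite union of projections of compact real algebraic sets $\{(x,z)\mid g_i(x)=z_i^2\}$. Apply (13) to their irreducible components, then to the singular parts of these, and so on. We obtain finitely many smooth varieties whose sets of real points are compact and map into $K$, the images covering $K$.

Near any one of these real points, the variety is given in an affine space by polynomial equations $P(z)=0$ with $P'$ onto, and the map into $K$ is given by a polynomial $\pi$. The Newton step
$$\nu(z)=z-P'^{\,T}(P'P'^{\,T})^{-1}P(z)$$
satisfies $P(\nu(z))=O(|P(z)|^2)$. On a small closed cube about the point, $\nu(z)$ is therefore within $O(|P(z)|^2)$ of the variety, and $\pi(\nu(z))$ is within $O(|P(z)|^2)$ of $K$. Since $0$ is interior to $K$, for large $c$ the rational map
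$$z\mapsto\big(1+c|P(z)|^2,\ \pi(\nu(z))\big)$$
sends the cube into $\hat K\setminus\{0\}$. It equals $(1,\pi(z))$ where $P(z)=0$.

By compactness, finitely many such maps reach every ray of $\hat K$. After adding idle variables and rescaling, all the cubes are $[-1,1]^{D-1}$. Substitute $2z_i/(1+z_i^2)$ for each $z_i$, and multiply each map by the square of a common denominator without real zeros. This gives polynomial maps $A_j:E^{D-1}\to\hat K\setminus\{0\}$ which reach the same rays from the cube. Finally, let
$$A=\sum_j l_j(z_D)^2A_j,$$
where the $l_j$ are the Lagrange interpolation polynomials for distinct nodes in $[-1,1]$. This proves the lemma.

The set $\Xi=\{\xi\mid1+\langle\xi,x\rangle\ge0\text{ on }K\}$ is compact and semialgebraic. For $\xi\in\Xi$, the polynomial $F_\xi=A^0+\langle\xi,\bar A\rangle$ is nonnegative on $E^D$. Let $T$ be a further variable, and put
$$b_\xi(z,T)=F_\xi(z)+T^{-2}.$$
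In the next lemma, the device of treating the coefficients as variables comes from Delzell [17].

**(16) Lemma:** For each $\xi\in\Xi$ there is a polynomial $\sigma_\xi$ in $z,T,T^{-1}$ such that $b_\xi+\sigma_\xi$ and $b_\xi+b_\xi\sigma_\xi$ are sums of squares of such polynomials. The number of squares, and the degrees and coefficients of all these polynomials, are bounded independently of $\xi$.

**Proof:** By (11), it suffices to consider $\xi$ in a compact subset $\{g_1\ge0,\dots,g_l\ge0\}$ of $\Xi$. The polynomial $1+T^2F_\xi(z)$ in the variables $(\xi,z,T)$ is positive wherever all $g_i(\xi)\ge0$. Apply (12), fix $\xi$, and absorb a factor $T^2$ into $\sigma_0$. With $b=b_\xi$, we obtain
$$b\sigma_0=1+\sigma_1,$$
where $\sigma_0,\sigma_1$ are sums of squares in $z,T$ with uniform bounds. Put
$$\sigma=(1+b^2)\big(\sigma_0+(1+\sigma_1)^2\big).$$
Then
$$b\sigma=(1+b^2)(1+\sigma_1)(1+b^2\sigma_0).$$
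Each of $\sigma$ and $b\sigma$ is thus $1+b^2$ plus a sum of squares. Since $b+1+b^2=(b+\tfrac12)^2+\tfrac34$, the lemma follows.

Let $m_0\ge2$ bound the degree of $A$. Choose a finite set of monomials in $z,T,T^{-1}$ which contains $T^{-1}$, $T^{-2}$, all $z^\alpha$ with $|\alpha|\le m_0$, and all monomials occurring in lemma (16). A vector $v$ indexed by this set will be regarded as a linear functional on the span of the monomials. Evaluation at a point $(z,T)$ with $T\ne0$ is such a vector, denoted by $v_{z,T}$. Put
$$v_0=v(1),\qquad \tilde v=(v(z_1),\dots,v(z_D)),\qquad W(v)=\sum_{|\alpha|\le m_0}v(z^\alpha)^2,$$
and let $R$ be the number of terms in $W$. Define the quadratic map
$$\Phi(v)=v_0\,v(A)+v(T^{-1})^2e,\qquad\text{so that}\quad\Phi(v_{z,T})=A(z)+T^{-2}e.$$

Let $\mathcal I$ be the space of quadratic forms which vanish on all the $v_{z,T}$, and let $I_1,I_2,\dots$ be a basis of it. This space is nonzero because $m_0\ge2$. For a constant $C$, let $\mathcal Q$ be the finite list of forms
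$$\pm CI_1,\ \pm CI_2,\ \dots,\qquad C(W-Rv_0^2).$$
Choose a simplex in $K$, with vertices $c_0,\dots,c_n$, which has $0$ in its interior, and put $e_i=(1,c_i)$.

**(17) Lemma:** The following hold if $C$ is large enough.

(i) If $Q(v)\le t$ for all $Q\in\mathcal Q$, then $t\ge0$ and
$$\Phi(v)+te=\omega A(\zeta^*)+\sum_i\beta_ie_i$$
with $\omega\ge0$, $\beta_i\ge0$ and $|\zeta^*|^2\le2R$. If $\omega>0$, then $v_0\ne0$ and $\zeta^*=\tilde v/v_0$.

(ii) Let $\xi\in\Xi$ and $\ell(\mu)=\mu^0+\langle\xi,\bar\mu\rangle$. There are $Q_1,Q_2,Q_3\in\operatorname{co}\mathcal Q$ and linear forms $a_1,a_2,a_3$ in $v$ such that the forms $G_i=\ell\circ\Phi+Q_i$ satisfy $G_1\ge a_2a_3$, $G_2\ge a_3a_1$ and $G_3\ge a_1a_2$.

**Proof:** (i) The pair $\pm CI_1$ gives $t\ge0$. In what follows, the implied constants do not depend on $C$.

Suppose that $W(v)<2Rv_0^2$, and put $\omega=v_0^2$, $\zeta^*=\tilde v/v_0$. For $|\alpha|<m_0$, the forms $v_0v(z_iz^\alpha)-v(z_i)v(z^\alpha)$ belong to $\mathcal I$ and are therefore $O(t/C)$. Induction on $|\alpha|$ gives
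$$v_0v(z^\alpha)=\omega(\zeta^*)^\alpha+O(t/C),\qquad|\alpha|\le m_0.$$
If instead $W(v)\ge2Rv_0^2$, then $W(v)\le2t/C$, and we put $\omega=0$, $\zeta^*=0$. In both cases,
$$\Phi(v)+te=\omega A(\zeta^*)+\big(t+v(T^{-1})^2\big)e+O(t/C).$$
Since $e$ is interior to the cone generated by the $e_i$, (i) follows.

(ii) Write $b=b_\xi$ and $\sigma=\sigma_\xi$. By lemma (16), there are positive semidefinite forms $S_1,S_2$ whose values at $v_{z,T}$ are $b+b\sigma$ and $b+\sigma$, respectively. Put
$$a_1=v(1),\qquad a_2=v(b),\qquad a_3=-v(\sigma),$$
$$G_1=S_1+a_2a_3,\qquad G_2=S_2+a_3a_1,\qquad G_3=a_1a_2.$$
Each $G_i$ takes the value $b(z,T)$ at $v_{z,T}$, and so does $\ell\circ\Phi$. Thus $Q_i=G_i-\ell\circ\Phi$ lies in $\mathcal I$. It is bounded independently of $\xi$, and so belongs to $\operatorname{co}\mathcal Q$ for large $C$. This completes the proof of the lemma.

*The transcription.* Fix such a $C$. The vector $y$ consists of scalars $w_j$ and points $\zeta_j\in E^D$ for $j=1,\dots,n+2$, scalars $s_0,\dots,s_n$, and the pair $(v,t)$. Define
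$$(M^0(y),p(y))=\sum_jw_jA(\zeta_j)+\sum_is_ie_i+\big(\Phi(v)+te\big).\tag{18}$$
The constraints are
$$M^0=1,\quad w_j\ge0,\quad s_i\ge0,\quad|\zeta_j|^2\le2R,\quad|v|^2\le1,\quad Q(v)\le t\ \ (Q\in\mathcal Q).\tag{19}$$
On $Y$, each term of (18) lies in $\hat K$, so $p(y)\in K$. Since $A^0$ is positive, the equality constraint bounds $w,s,t$, and $Y$ is compact. It also bounds the numbers $\omega,\beta_i$ of lemma (17).

To verify regularity, let $d_0$ be the direction with $\delta w=w$, $\delta s=s$, $\delta v=v/2$, $\delta t=t$ and $\delta\zeta_j=0$. Along $d_0$, the derivative of $M^0$ is $1$. That of each active inequality is zero, except for $|v|^2\le1$, where it is $1$.

Let $d_1$ have $\delta w_j=\delta t=1$, $\delta v=0$ and $\delta\zeta_j=-\zeta_j$, with $\delta s_i>0$ so large that the derivative $\gamma$ of $M^0$ along $d_1$ is positive. Then $d_1-\gamma d_0$ has the properties required for regularity.

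Now put
$$\theta=|v|^2+t,\qquad\Pi=\prod_{j=1}^{n+2}\big(w_j+|v_0\zeta_j-\tilde v|^2\big),$$
$$\varepsilon=\eta\,\theta^2(1+\eta\Pi),\qquad\varphi=(1-\varepsilon)p.\tag{20}$$
The constant $\eta>0$ is chosen so small that $\varepsilon<1$ on $Y$. Two further smallness requirements, independent of $f$ and $y$, appear in steps 1 and 2 below. Since $0\in K$, we have $\varphi(Y)\subset K$. Points with $v=0$, $t=0$ give all of $K$, by lemma (15).

The idea is that, when $(v,t)=0$, a second-order variation of $v$ compares $p$ with every point of $K$. The factor $1-\varepsilon$ ensures that, when $(v,t)\ne0$, the cost can be lowered without changing $p$.

*Proof of (i).* Call a $C^2$ arc $y(\tau)$ starting at $y$ a *descent arc* if, for some $c>0$ and all small $\tau\ge0$, it is feasible and $h(y(\tau))\le h(y)-c\tau^2$. The second-order condition excludes such arcs. Indeed, the initial velocity $d$ would be critical, while every multiplier satisfies
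$$h(y(\tau))\ge L_\lambda(y(\tau))=h(y)+\tfrac12\tau^2H_\lambda(d)+o(\tau^2).$$

We use only the absence of descent arcs. Let $\xi=\nabla f(\varphi(y))$, which we may assume to be nonzero, and let dots denote derivatives at $\tau=0$. A feasible arc is a descent arc if $\langle\xi,\dot\varphi\rangle<0$, or if $\dot\varphi=0$ and $\langle\xi,\ddot\varphi\rangle<0$.

*Step 1: $\langle\xi,p\rangle<0$.* Choose $i$ with $\langle\xi,c_i\rangle<0$. Multiply $w,s,t$ by $1-\tau$ and $v$ by $\sqrt{1-\tau}$, and then add $\tau$ to $s_i$. This arc is feasible, and
$$\dot\varphi=(1-\varepsilon)c_i-(1-\varepsilon+\dot\varepsilon)p.$$
Its velocity is bounded uniformly on $Y$, so $\varepsilon+|\dot\varepsilon|<1$ if $\eta$ is small. If $\langle\xi,p\rangle\ge0$, it would be a descent arc.

It follows that no feasible arc with $p$ constant can have $\dot\varepsilon<0$, or $\dot\varepsilon=0$ and $\ddot\varepsilon<0$.

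*Step 2: $v=0$ and $t=0$.* Suppose that $\theta>0$, and take $\omega,\zeta^*,\beta_i$ from lemma (17). We construct an arc of the kind just excluded.

Assume first that $\omega=0$, or that $\zeta_j=\zeta^*$ for some $j$. Multiply $t$ by $1-\tau$ and $v$ by $\sqrt{1-\tau}$. Add $\tau\beta_i$ to each $s_i$ and, if $\omega>0$, add $\tau\omega$ to $w_j$. The sum (18) is unchanged, and
$$\dot\varepsilon=\eta\theta^2\big(-2(1+\eta\Pi)+\eta\dot\Pi\big).$$
Since $\Pi\ge0$ and $\dot\Pi$ is uniformly bounded, this is negative if $\eta$ is small.

Assume next that $\omega>0$ and that all $\zeta_j\ne\zeta^*$. The factors of $\Pi$ are then the positive numbers $w_j+v_0^2|\zeta_j-\zeta^*|^2$. If some $w_j=0$, move $\zeta_j$ in a straight line toward $\zeta^*$. This leaves (18) and $\theta$ unchanged and gives $\dot\Pi<0$.

If all $w_j>0$, choose $\gamma\ne0$ with $\sum_j\gamma_jA(\zeta_j)=0$. This is possible because there are $n+2$ vectors in $E^{1+n}$. Both arcs $w\pm\tau\gamma$ are feasible and leave (18) and $\theta$ unchanged. Along them, $\log\Pi$ has a negative second derivative. Hence one of them has $\dot\Pi<0$, or else $\dot\Pi=0$ and $\ddot\Pi<0$.

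Every case gives a contradiction, so $\theta=0$. In particular, $\varphi(y)=p$.

*Step 3.* Let $z\in[-1,1]^D$, $T\ne0$ and $\mu=A(z)+T^{-2}e$. Put $v=\tau v_{z,T}$, keep $t=0$, and multiply $w,s$ by $1-\tau^2\mu^0$. Since $W(v_{z,T})\le R$, the arc is feasible for small $\tau$. Along it,
$$\varphi=p+\tau^2(\bar\mu-\mu^0p)+O(\tau^4).$$
Hence $\langle\xi,\bar\mu-\mu^0p\rangle\ge0$. Letting $T\to\infty$ and using lemma (15), we obtain (i).

*Proof of (ii).* Denote the given optimal solution by $\hat y$, and let $\xi=\nabla f(\varphi(\hat y))$. Then $\hat y$ is also optimal for $\langle\xi,\varphi\rangle$. The two costs have the same multipliers and critical directions, and the Hessian of $f\circ\varphi$ exceeds that of $\langle\xi,\varphi\rangle$ by a positive semidefinite form. We may therefore take $h=\langle\xi,\varphi\rangle$.

If $\xi=0$, zero multipliers and zero forms will do. Otherwise, scale $\xi$ so that the optimal value is $-1$. Then $\xi\in\Xi$. There are no descent arcs at $\hat y$, so step 2 gives $\hat v=0$ and $\hat t=0$.

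Let $F=F_\xi$, and let $\ell$ be as in lemma (17). The functional $\ell$ is nonnegative on $\hat K$ and vanishes on the sum (18). Therefore $\hat w_jF(\hat\zeta_j)=0$ and $\hat s_i\ell(e_i)=0$.

For $k=1,2,3$, define $\lambda_k$ by assigning

- the number $1$ to $M^0-1=0$;
- the numbers $F(\hat\zeta_j)$ and $\ell(e_i)$ to $-w_j\le0$ and $-s_i\le0$;
- zero to the bounds on $|\zeta_j|$ and $|v|$;
- to the constraints $Q(v)-t\le0$, all of which are active, the weights expressing $Q_k$ as a convex combination of $\mathcal Q$.

Since $\ell(e)=1$, the Lagrangian is
$$L_{\lambda_k}=-1+\sum_jw_j\big(F(\zeta_j)-F(\hat\zeta_j)\big)+G_k(v)-\varepsilon\langle\xi,p\rangle.\tag{21}$$
At a zero of the nonnegative polynomial $F$, its gradient vanishes and its Hessian is positive semidefinite. The last term of (21) is $\theta^2$ times a function which is positive at $\hat y$, and $\theta(\hat y)=0$. So this term also has zero gradient and a positive semidefinite Hessian. Consequently (21) has zero gradient at $\hat y$, and $\lambda_k$ is a multiplier.

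If $F(\hat\zeta_j)=0$, the $j$-th summand in (21) has a positive semidefinite Hessian. If $F(\hat\zeta_j)>0$, then $\hat w_j=0$, and every critical direction has $\delta w_j=0$ because this constraint carries a positive multiplier. The Hessian of the summand then vanishes on the span of the critical directions. On that span, therefore, $H_{\lambda_k}(d)\ge2G_k(\delta v)$. Lemma (17(ii)) now gives (8), after rescaling the $a_i$. Theorem (7) is proved.

### Proof of Theorem (10)

Suppose that an exact transcription of $K_m(\Omega)$ uses two multipliers. Fix an interior point $x^*$ of $\Omega$ and a point $y^*\in Y$ with $\varphi(y^*)=\delta_{x^*}$. Discard the inequalities which are inactive at $y^*$. Primes will denote derivatives at $y^*$, and $\varphi''(d)$, $r''(d)$, $g''(d)$ will denote second derivatives in the direction $d$.

Put
$$\mathcal U=\{f\in\mathcal P_m\mid f(x^*)=0,\ \nabla f(x^*)=0\},\qquad\mathcal N=\{f\in\mathcal U\mid f\ge0\text{ on }\Omega\}.$$
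For $f\in\mathcal U$, the second-order condition holds at $y^*$ if and only if $f\in\mathcal N$. The polynomial $f_0=|x-x^*|^2$ is interior to $\mathcal N$ in $\mathcal U$, since $|f|\le\text{const}\cdot\|f\|f_0$ on $\Omega$.

*Step 1: a dual description of $\mathcal N$.* Let
$$\Gamma_0=\{d\mid r'd=0,\ g'd\le0\},\qquad\Gamma=\{d\in\Gamma_0\mid\langle f_0,\varphi'd\rangle=0\}.$$
Every $f\in\mathcal N$ has a multiplier, so $\langle f,\varphi'd\rangle\ge0$ on $\Gamma_0$. As $f_0$ is interior, $\langle f,\varphi'd\rangle=0$ for all $f\in\mathcal U$ and $d\in\Gamma$. Thus the directions in $\Gamma$ are critical for every $f\in\mathcal U$.

Consider pairs $(d,w)$ with
$$d\in\Gamma,\qquad r'w+r''(d)=0,\qquad s:=-g'w-g''(d)\ge0.\tag{22}$$
Let $\mathcal A$ be the set of the corresponding functionals $a=\varphi'w+\varphi''(d)$, restricted to $\mathcal U$. It is a cone, not necessarily convex. It is semialgebraic, since only derivatives at the single point $y^*$ enter its definition. For any multiplier $\lambda=(\psi,u)$ of $f\in\mathcal U$, the vanishing of $\nabla L_\lambda$ gives
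$$\langle f,a\rangle=H_\lambda(d)+\langle u,s\rangle.\tag{23}$$
Hence each $f\in\mathcal N$ is nonnegative on $\mathcal A$.

Conversely, let $f\in\mathcal U$ be nonnegative on $\mathcal A$, and let $\epsilon>0$. Taking $d=0$ shows that $\langle f,\varphi'w\rangle\ge0$ on $\Gamma_0$. So the critical directions for $f+\epsilon f_0$ are exactly those in $\Gamma$.

For fixed $d\in\Gamma$, minimize $\langle f+\epsilon f_0,a\rangle$ over all $w$ satisfying (22). This linear program is feasible by regularity, and its value is nonnegative. Its dual is the maximization of $H_\lambda(d)$ over the multipliers of $f+\epsilon f_0$. The second-order condition therefore holds, and $f+\epsilon f_0\in\mathcal N$. Letting $\epsilon\to0$, we conclude that
$$\mathcal N=\{f\in\mathcal U\mid\langle f,a\rangle\ge0\text{ for all }a\in\mathcal A\}.\tag{24}$$

*Step 2: for $x\in\Omega\setminus\{x^*\}$, the restriction of $\delta_x$ to $\mathcal U$ lies in the closure of $\mathcal A$.* Let $f_x=f_0\,|\cdot-x|^2$, which belongs to $\mathcal N$. For $\epsilon>0$, the polynomial $f_x-\epsilon f_0$ does not. By (24), there is an $a_\epsilon\in\mathcal A$ with $\langle f_0,a_\epsilon\rangle=1$ and $\langle f_x,a_\epsilon\rangle<\epsilon$.

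The $a_\epsilon$ are bounded, because they are nonnegative on $\mathcal N$ and $f_0$ is interior. A limit point $a$, as $\epsilon\to0$, is nonzero, is nonnegative on $\mathcal N$, and annihilates $f_x$. If $f\in\mathcal U$ and $f(x)>0$, then $f+cf_x\in\mathcal N$ for large $c$, so $\langle f,a\rangle\ge0$. Thus $a$ is a positive multiple of $\delta_x$.

*Step 3: expansion at a generic point.* Let $d_1,\dots,d_l$ generate the polyhedral cone $\Gamma$. For $x$ in an open ball contained in $\Omega\setminus\{x^*\}$ and for $0<\tau<1$, choose a pair (22), with $d=\sum_i\theta_id_i$ and $\theta_i\ge0$, whose functional satisfies
$$\|a(x,\tau)-\delta_x\|\le\tau\quad\text{on }\mathcal U.$$
The choice can be made semialgebraically in $(x,\tau)$. The functions $\theta_i$ and the components $s_i$ of $s$ may be unbounded as $\tau\to0$.

We use Puiseux's theorem with parameters [18] in the following form. There are a point $x_0$ of the ball and an integer $\nu\ge1$ such that, for $x$ near $x_0$ and small $\kappa>0$, each $\theta_i(x,\kappa^\nu)$ and $s_i(x,\kappa^\nu)$ either vanishes identically or equals an integer power of $\kappa$ times a function analytic and positive at $(x_0,0)$.

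To see that the theorem applies, note that each function is a root of a squarefree polynomial with coefficients polynomial in $(x,\tau)$. Near $(x_0,0)$, for generic $x_0$, the function is continuous where $\tau>0$, and the leading coefficient and discriminant are powers of $\tau$ times units. A small further change of $x_0$ makes the lowest coefficient of each nonzero expansion nonvanishing.

Discard the functions which vanish identically. Take orthonormal coordinates in which $x_0=0$ and $x^*=(\rho,0,\dots,0)$. Substitute
$$x=t\zeta,\qquad\tau=t^{7\nu},\qquad|\zeta|\le1,$$
with $t>0$ small. Let $\bar\theta_i,\bar s_i$ be the values of $\theta_i,s_i$ at $\zeta=0$. The functions $\theta_i/\bar\theta_i$ and $(s_i/\bar s_i)^{1/2}$ are uniformly convergent power series in $t$. Their coefficients are polynomials in $\zeta$, and their constant terms are $1$. Let $V_t$ be the space of functions of $\zeta$ spanned by them and by $1$.

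There are power series $\chi_0=1,\chi_1,\dots,\chi_q$, again with polynomial coefficients, which form a basis of $V_t$ for small $t>0$ and remain linearly independent at $t=0$. To obtain them, start with a maximal subfamily containing $1$ whose Gram determinant in $L^2$ of the unit ball is not identically zero in $t$. If a nontrivial constant combination vanishes at $t=0$, it involves some $\chi_i$ with $i\ge1$. Replace that $\chi_i$ by the combination divided by $t$. This lowers the order of vanishing of the determinant by two, so the process ends.

Write $\chi_t(\zeta)\in E^{1+q}$ for the vector of these functions, and $\chi_*(\zeta)$ for its limit as $t\to0$. The components of $\chi_*$ are linearly independent polynomials. We have
$$\theta_i=\bar\theta_i\,\alpha_{i,t}(\chi_t),\qquad s_i=\bar s_i\,\beta_{i,t}(\chi_t)^2,$$
where $\alpha_{i,t},\beta_{i,t}$ are linear forms in $X=(X_0,\dots,X_q)$. All these forms tend to $X_0$ as $t\to0$, because the functions which they represent tend to $1$.

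*Step 4: the cost.* According to the case of the theorem, let $\Psi$ be the Motzkin form or the Choi–Lam form,
$$Z_0^6+Z_1^4Z_2^2+Z_1^2Z_2^4-3Z_0^2Z_1^2Z_2^2,\qquad Z_0^4+Z_1^2Z_2^2+Z_2^2Z_3^2+Z_3^2Z_1^2-4Z_0Z_1Z_2Z_3.$$
Each is nonnegative and vanishes on the $Z_1$ axis, and $F(\zeta)=\Psi(1,\zeta_1,\zeta_2,\dots)$ is not a sum of squares of polynomials [19]. Put
$$f_t(x)=\Psi(1-x_1/\rho,\ x_1/t,\ x_2/t,\ \dots).$$
This polynomial is nonnegative and vanishes at $x^*$, so it belongs to $\mathcal N$. Its norm is $O(t^{-6})$. Hence, uniformly for $|\zeta|\le1$,
$$b_t(\zeta):=\langle f_t,a(t\zeta,t^{7\nu})\rangle=f_t(t\zeta)+O(t)\longrightarrow F(\zeta).$$

Let $\lambda_j=(\psi_j,u_j)$, $j=1,2$, be two multipliers with which the second-order condition holds for $f_t$. Define the quadratic forms
$$G_{j,t}(X)=H_{\lambda_j}\Big(\sum_i\bar\theta_i\,\alpha_{i,t}(X)\,d_i\Big)+\sum_iu_j^i\,\bar s_i\,\beta_{i,t}(X)^2.$$
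By (23),
$$G_{1,t}(\chi_t)=G_{2,t}(\chi_t)=b_t.\tag{25}$$
If $X$ ranges over a compact subset of $\{X_0>0\}$, then for small $t$ the argument of $H_{\lambda_j}$ lies in $\Gamma$. On such a set, therefore,
$$\max(G_{1,t},G_{2,t})\ge0\quad\text{for all small }t.\tag{26}$$

*Step 5: passage to the limit.* Put $J_t=G_{1,t}-G_{2,t}$. Fix an inner product on quadratic forms, and let $G_t$ be the component of $G_{1,t}$ orthogonal to $J_t$. By (25), $J_t(\chi_t)=0$ and $G_t(\chi_t)=b_t$, so $G_t\ne0$ for small $t$. Pass to a sequence $t\to0$ along which $G_t/\|G_t\|\to G$, and along which either $J_t=0$ throughout or $J_t/\|J_t\|\to J$.

In the first case, (26) shows that $G$ is nonnegative on a half-space, and hence is positive semidefinite. Put $J=0$ in this case.

In the second case, $J\ne0$ and $J(\chi_*)=0$. Since the components of $\chi_*$ are independent polynomials, $J$ is neither semidefinite nor divisible by $X_0$. The zeros at which $\nabla J\ne0$ are dense among the zeros of an indefinite form. No relatively open set of them lies in the hyperplane $X_0=0$, since $X_0$ does not divide $J$.

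Now each zero of $J$ with $\nabla J\ne0$ and $X_0>0$ is a limit of zeros of $J_t$. At these zeros $G_t=G_{1,t}=G_{2,t}$, and the common value is nonnegative by (26). By symmetry and density, $G\ge0$ wherever $J=0$, and (14) applies.

In both cases, $G+\mu J$ is positive semidefinite for some $\mu$. It is nonzero, since $G$ is a unit vector orthogonal to $J$. Therefore $G(\chi_*)=(G+\mu J)(\chi_*)$ is a nonzero sum of squares of polynomials. But it is also the limit of $b_t/\|G_t\|$, and $b_t\to F$. So it is a positive multiple of $F$, which is not a sum of squares. This contradiction proves theorem (10).

## Conclusion

For polynomial problems with compact feasible sets, a transcription fixed by the feasible set and the degree of the cost turns the second-order necessary condition into a characterization of global optimality. The dependence of the multiplier on the critical direction is what makes this possible. The amount of dependence required has been determined exactly: three multipliers serve for every such problem, while two fail already for sextic costs on a disc and quartic costs on a three-dimensional ball.

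We have not estimated the size of the smallest exact transcription, nor characterized the sets for which one or two multipliers are enough.
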